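# The Price of Load Balancing in Parallel-Sequential Federated Learning: Sharp Time–Accuracy Trade-offs for Least Squares

Claude

*Autonomous unpublished manuscript*

***Abstract*—Parallel-Sequential Federated Learning (PSFL) trains $W$ sequences of $S$ clients side by side and averages them after each round. Zhou *et al.* shorten the rounds by balancing the sequences by client speed while keeping every position uniformly distributed. We determine how much accuracy such balancing costs. We study the worst-case mean squared error of the last global model on strongly convex least squares with unit smoothness and a constant learning rate $\eta\le 1/S$. Speeds come from a fixed finite profile. Sampling strategies see speeds but not losses and are redrawn independently in each round. For fixed $S$ and any deadline that admits an unbiased strategy but excludes some sequence, the optimal error is $\Theta(\eta/W+\eta^{2k})$, where $k$ is the largest integer such that a $k$-wise independent sequence of speeds can always meet the deadline. When it balances exactly, the strategy of Zhou *et al.* has $k=1$. For large $S$, suppose the expected round time may exceed the mean sequence time by $z$ standard deviations. If $z$ lies strictly between the largest zeros of the $j$-th and $(j+1)$-th Hermite polynomials, the optimal error is $\eta/W+\eta^{4j}S^{2j-1}$ up to a factor $S^{o(1)}$. The lower bounds allow arbitrary dependence within a round. The matching strategies draw clients with replacement.**

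***Index Terms*—Sequential Federated Learning, Client Sampling, Load Balancing, Lower Bounds.**

## I. Introduction

Federated Learning (FL) trains a shared model on data held by many clients. The clients can work in parallel [2] or pass the model along a sequence [3]. The PSFL framework of Zhou *et al.* [1] does both, and each of its rounds ends when the slowest sequence finishes.

To shorten the rounds, [1] sorts the clients by training time, splits them into $S$ groups, and gives every sequence one client from each group in random order. Each position is then uniform over the clients, which [1] calls unbiasedness.

Uniform positions do not make the trained model unbiased. In a balanced sequence, a slow client makes other slow clients less likely. The curvature of a later client acts on the gradient of an earlier one, so this correlation shifts the model whenever data and speed are related. All sequences have the same expected shift, and averaging does not remove it. We ask for the least error that any sampling strategy can reach within a given round time. There are two challenges.

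First, the lower bound must cover all strategies. A strategy may order the clients deliberately or couple different sequences. For example, it can draw one unbalanced pattern of speeds and use it in every sequence, which removes both the idle time and the bias.

Second, a good strategy must exclude long sequences while looking independent to the optimizer. Rejecting long sequences is not enough, because it already distorts the distribution of a single position.

We address both challenges by relating the error to the low-order moments of the sampled sequences. All results concern strongly convex least squares, the last global model, a constant learning rate, and loss-oblivious strategies redrawn independently in each round. Our contributions are as follows:

- For fixed $S$, we identify the least round time $D_k$ at which error $O(\eta/W+\eta^{2k})$ is possible. For deadlines in $[D_k,D_{k+1})$, we determine the optimal error and the optimal number of rounds up to constants.
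- For a fixed speed profile and large $S$, we show that the trade-off is a staircase with jumps at the largest zeros of the Hermite polynomials (Table I).
- We prove that the strategy of [1], when it balances exactly, has error $\Omega(\eta^2)$ at every width. For rare stragglers, we give an explicit strategy with replacement that improves $\eta^2$ to $\eta^{2k}$ and takes at most $k$ times as long per round.

**TABLE I.** Error for large $S$. Here $\bar t$ and $\sigma_t^2$ are the mean and variance of the client times. The last three rows are optimal up to a factor $S^{o(1)}$.

| Round time $S\bar t+z\sigma_t\sqrt S$ | Mean squared error |
|---|---|
| $z=0$ (strategy of [1]) | $\eta/W+\eta^2$ |
| $0<z<1$ | $\eta/W+\eta^4S$ |
| $1<z<\sqrt3$ | $\eta/W+\eta^8S^3$ |
| $\sqrt3<z<\sqrt{3+\sqrt6}$ | $\eta/W+\eta^{12}S^5$ |

## II. Related Works

Three lines of work are closest to ours.

**Training time and client sampling:** Zhou *et al.* [1] give upper bounds on the error of PSFL, but no lower bound on it. Workload balancing for sequential execution also appears in [4], and unbiased clustered sampling in [5]. Li and Lyu [3] prove sharp bounds for one randomly ordered sequence. Fradin *et al.* [6] compare Local SGD with its baselines in wall-clock time. These works do not optimize the joint law of the sequences under a time budget.

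**Bias of stochastic gradient descent (SGD):** On quadratics, independent sampling gives no stationary bias [7], and Local SGD keeps its full parallel speed-up [8]. Other losses cause a bias even under independent sampling [7], [9]. Least squares is therefore the setting that isolates the effect of the sampling strategy. Markovian sampling is known to cause a bias of order $\eta$ [10], and related effects limit random reshuffling [11]. Reversing permutations cancels some order-dependent terms [12], [13]. Lower bounds for arbitrary permutations and for local reshuffling appear in [14] and [15]. Those bounds concern sequences that use each component once per epoch. Here only the duration of a sequence is constrained.

**Limited independence:** The use of orthogonal polynomials to bound the support of a $k$-wise independent sum goes back at least to Tietäväinen [16]. Peled *et al.* [17] relate such questions to the classical moment problem. Boppana *et al.* [18] construct $k$-wise independent bits whose sum lies in a short interval. Matching low moments to obtain a high-order scheme is the idea behind cubature on Wiener space [19]. We borrow these ideas. To our knowledge, the new parts are the converse, that accuracy of PSFL forces moment matching within each round, and the resulting time–accuracy trade-off.

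## III. Framework and Problem Formulation

### A. The PSFL Framework

The $N$ clients belong to $G\ge2$ speed classes. Class $a\in[G]$ contains a fraction $p_a>0$ of the clients and has training time $t_a>0$. The times are not all equal. We write
$$\bar t=\sum_a p_at_a,\qquad \sigma_t^2=\sum_a p_a(t_a-\bar t)^2.$$

In round $r$, all $W$ sequences start from the global model $\bar{\mathbf x}^{(r)}$. Each of the $S$ clients in a sequence takes one SGD step with learning rate $\eta$. The server averages the $W$ results to obtain $\bar{\mathbf x}^{(r+1)}$.

**Definition 1** (*Sampling strategy*). *A strategy $\Pi$ is a probability distribution on arrays $(a_m^w)\in[G]^{W\times S}$. Each round draws a new array independently. Position $m$ of sequence $w$ is filled with an independent uniform client of class $a_m^w$. The strategy may depend on all parameters, including $\eta$, but not on the losses.*

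Clients are thus drawn with replacement, and we ignore contention for a client, as is natural in a large population. Our lower bounds use identical clients within each class. They therefore hold for any way of choosing clients inside the classes, including without replacement.

### B. Problem Formulation

The load of a sequence $\mathbf a\in[G]^S$ is $\ell(\mathbf a)=\sum_m t_{a_m}$. The expected round time is
$$T(\Pi)=\mathbb E\max_w\ell(\mathbf a^w).$$
A strategy *meets the deadline* $\tau$ if $\max_w\ell(\mathbf a^w)\le\tau$ almost surely.

We treat the times as deterministic. If independent $\kappa^2$-subgaussian fluctuations are added, as in [1], the expected round time lies between $T(\Pi)$ and $T(\Pi)+\sqrt{2\kappa^2S\log W}$. This follows from Jensen's inequality and the standard maximal inequality. Our lower bounds on expected time then remain valid, and our upper bounds gain this additive term.

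As in Problem P1 of [1], accuracy is measured at the last global model. Define
$$\mathcal E_R(\Pi,\eta)=\sup\mathbb E\|\bar{\mathbf x}^{(R)}-\mathbf x^*\|^2,\qquad \mathcal E(\Pi,\eta)=\inf_R\mathcal E_R(\Pi,\eta).$$
The supremum is over all instances, in any dimension, that satisfy Assumptions 1 and 2 below. We study
$$\textbf{P:}\qquad \inf_\Pi\ \mathcal E(\Pi,\eta)\quad\text{s.t.}\quad T(\Pi)\le\tau,$$
and its variant with deadline $\tau$. We do not require $\Pi$ to be unbiased.

## IV. Convergence Analysis

This section relates the error to the moments of the sampled sequences.

**Assumption 1** (*Least squares*). *Client $n$ has a quadratic loss with $\nabla F_n(\mathbf x)=H_n(\mathbf x-\mathbf x^*)+\mathbf g_n$, where $0\preceq H_n\preceq I$, $\frac1N\sum_nH_n\succeq\mu I$ and $\sum_n\mathbf g_n=0$. The constant $\mu\in(0,1/2]$ is fixed, and $\|\bar{\mathbf x}^{(0)}-\mathbf x^*\|\le1$.*

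**Assumption 2** (*Noise and heterogeneity*). *A stochastic gradient is $\nabla F_n(\mathbf x)$ plus fresh zero-mean noise whose law depends only on $n$. The noise variance is at most $\sigma^2$, and $\sigma^2+\frac1N\sum_n\|\mathbf g_n\|^2\le1$.*

These instances belong to the convex class of [1]. The excess loss lies between $\mu/2$ and $1/2$ times the squared error. Throughout, we assume
$$\gamma:=\eta S\in(0,1],$$
which includes the learning rates allowed in [1].

**Definition 2** (*$k$-design*). *For $1\le k\le S$, a $k$-design is an exchangeable law $P$ on $[G]^S$ under which any $k$ positions are independent with law $p$. It has spread at most $K$ if the class counts $M_a$ satisfy $\sum_a|M_a-Sp_a|\le K\sqrt S$ almost surely. The strategy $\Pi_P$ draws its $W$ sequences independently from $P$.*

The unbiasedness of [1] corresponds to $k=1$. Put $\chi_b(a)=\mathbf 1[a=b]-p_b$ and
$$\Lambda_i(b_1,\dots,b_i)=\mathbb E_P\prod_{l=1}^i\chi_{b_l}(a_l).$$
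Expanding products of indicators shows that an exchangeable law is a $k$-design exactly when $\Lambda_1,\dots,\Lambda_k$ vanish.

The next two theorems are proved in the Appendix.

**Theorem 1.** *If $P$ is a $k$-design with spread at most $K$, then*
$$\mathcal E_R(\Pi_P,\eta)\le\Big(1-\frac{\mu\gamma}{8}\Big)^R+C\Big(\frac{\eta}{W}+\eta^{2k}S^{k-1}\Big),$$
*where $C$ depends only on $p,\mu,k,K$.*

For the converse, call $\psi:[G]\to[-1,1]$ a *test function* if $\sum_ap_a\psi(a)=0$. For the array drawn in one round, define
$$Y_i(\psi)=\frac1W\sum_{w=1}^W\ \sum_{m_1<\dots<m_i}\ \prod_{l=1}^i\psi(a^w_{m_l}).$$
We write $\|X\|_{L^2}$ for the root mean square of a random variable $X$.

**Theorem 2.** *Let $\Pi$ be any strategy, and write $\mathcal E=\mathcal E(\Pi,\eta)$.*

*(i) For every $R$, we have $\mathcal E_R(\Pi,\eta)\ge\max\{\eta/W,\ e^{-2\gamma R}\}$.*

*(ii) There is a universal constant $C_0$ such that, if $\mathcal E<1/4$, then for every test function $\psi$ and all integers $d\ge i\ge1$,*
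$$|\mathbb E\,Y_i(\psi)|\le C_0^d\Big(\frac{\gamma\sqrt{\mathcal E}}{\eta^i}+\frac{S^i}{d!}\Big),\tag{1}$$
$$\|Y_i(\psi)\|_{L^2}\le C_0^d\Big(\frac{\sqrt{\gamma\mathcal E}}{\eta^i}+\frac{S^i}{d!}\Big).\tag{2}$$

By Eq. (1), an accurate strategy nearly matches the moments of independent sampling on average. By Eq. (2), it must also do so within a typical round. The second requirement limits what can be gained by coupling the sequences.

For each $i$, we fix a finite set $\Psi_i$ of test functions whose powers $\psi^{\otimes i}$ span the symmetric functions on $[G]^i$ with $p$-mean zero in each argument. Such a set exists by polarization. By symmetry, an exchangeable law has $\Lambda_i=0$ exactly when $\mathbb E_P\prod_{l\le i}\psi(a_l)=0$ for all $\psi\in\Psi_i$.

## V. Sampling Strategy Design

We first treat a fixed sequence length, then long sequences, and finally the strategy of [1].

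### A. Optimal Error for a Fixed Sequence Length

Define
$$D_k=\min_{P\text{ a }k\text{-design}}\ \max_{\mathbf a\in\operatorname{supp}P}\ell(\mathbf a).$$
Then $S\bar t\le D_1\le\dots\le D_S=S\max_at_a$.

The probabilities of patterns on $k$ positions are normalized factorial moments of the counts. Hence an exchangeable law is a $k$-design exactly when its counts match the multinomial moments up to degree $k$. Deciding whether $D_k\le\tau$ is thus a linear feasibility problem, which gives Algorithm 1.

> **Algorithm 1: Moment-matched sampling**
>
> **Input:** order $k$ and deadline $\tau\ge D_k$.
> 1. Before training, find a distribution on count vectors with $\sum_aM_a=S$ and $\sum_aM_at_a\le\tau$ that matches the moments of $\mathrm{Multinomial}(S,p)$ up to degree $k$.
> 2. In each round, draw a count vector independently for each sequence.
> 3. Shuffle its $S$ class labels, and draw a uniform client for each label.

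**Theorem 3.** *Fix $S$, $\tau$, $\mu$ and the speed profile. The following statements hold uniformly in $W$ and $\eta\le1/S$.*

*(i) If $\tau\ge D_k$, Algorithm 1 meets the deadline $\tau$ and has $\mathcal E=O(\eta/W+\eta^{2k})$.*

*(ii) If $k<S$ and $\tau<D_{k+1}$, every strategy meeting the deadline $\tau$ has $\mathcal E=\Omega(\eta/W+\eta^{2k})$.*

*(iii) If $\tau<D_k$, every strategy with $T(\Pi)\le\tau$ has $\mathcal E=\Omega(\eta/W+\eta^{2k-1})$.*

Parts (i) and (ii) match for deadlines in $[D_k,D_{k+1})$. Part (iii) shows that the guarantee in (i) needs time $D_k$ even when only the expected round time is charged.

*Proof.* Part (i) follows from Theorem 1, since every spread is at most $2\sqrt S$. In (ii) and (iii), the term $\eta/W$ comes from Theorem 2(i), and we may assume $\mathcal E<1/4$.

Given the array of one round, let $\hat P$ be the law obtained by picking one of its sequences uniformly and shuffling it. Then
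$$Y_i(\psi)=\binom Si\,\mathbb E_{\hat P}\prod_{l\le i}\psi(a_l).$$
Let $\mathcal K_s$ be the set of exchangeable laws supported on $\{\ell<D_s\}$. It is compact and convex, and it contains no $s$-design. Hence there is $c>0$ such that
$$\max_{i\le s,\ \psi\in\Psi_i}\Big|\binom Si\mathbb E_P\prod_{l\le i}\psi(a_l)\Big|\ge c\qquad\text{for all }P\in\mathcal K_s.\tag{3}$$

In (ii), $\hat P\in\mathcal K_{k+1}$ almost surely, so $\mathbb E\hat P\in\mathcal K_{k+1}$. By Eq. (3), $|\mathbb EY_i(\psi)|\ge c$ for some $i\le k+1$ and $\psi\in\Psi_i$. Choose a constant $d\ge k+1$ with $C_0^dS^{k+1}/d!\le c/2$. Eq. (1) gives $\gamma\sqrt{\mathcal E}=\Omega(\eta^{k+1})$, that is, $\mathcal E=\Omega(\eta^{2k})$.

In (iii), Markov's inequality gives $\Pr[\hat P\in\mathcal K_k]\ge1-\tau/D_k$. By Eq. (3), $\|Y_i(\psi)\|_{L^2}=\Omega(1)$ for some $i\le k$ and $\psi\in\Psi_i$. For a large constant $d$, Eq. (2) gives $\gamma\mathcal E=\Omega(\eta^{2k})$. □

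**Corollary 1.** *In the setting of Theorem 3, let the deadline lie in $[D_k,D_{k+1})$ and let $\epsilon\le1/2$. Over all strategies meeting it and all constant learning rates $\eta\le1/S$, the least number of rounds with $\mathcal E_R\le\epsilon$ is*
$$\Theta\Big(\Big(\frac1{W\epsilon}+\epsilon^{-1/(2k)}\Big)\log\frac1\epsilon\Big).$$

*Proof.* For the upper bound, use Theorem 1 with $\eta$ a small constant times $\min\{W\epsilon,\epsilon^{1/(2k)}\}$. Conversely, Theorem 3(ii) forces $\eta=O(\min\{W\epsilon,\epsilon^{1/(2k)}\})$, and Theorem 2(i) forces $R\ge\log(1/\epsilon)/(2\eta S)$. □

### B. Optimal Error for Long Sequences

Let $\mathrm{He}_j$ be the monic polynomial of degree $j$ that is orthogonal to all lower degrees under the standard Gaussian law. Let $z_j$ be its largest zero, so that
$$z_1=0,\qquad z_2=1,\qquad z_3=\sqrt3,\qquad z_4=\sqrt{3+\sqrt6}.$$
We use Gauss quadrature [20]: there are positive weights on the $j$ distinct zeros of $\mathrm{He}_j$ that reproduce the Gaussian expectation of every polynomial of degree at most $2j-1$.

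**Theorem 4.** *Fix $\mu$, the speed profile, an integer $j$ and $\delta>0$. There are constants $S_0$ and $C$ such that the following hold for all $S\ge S_0$, $W\ge1$ and $\eta\le1/S$.*

*(i) If $j\ge0$, every strategy with $T(\Pi)\le S\bar t+(z_{j+1}-\delta)\sigma_t\sqrt S$ has*
$$\mathcal E\ge\max\{\eta/W,\ \eta^{4j}S^{2j-1-\delta}\}.$$

*(ii) If $j\ge1$, some unbiased strategy meets the deadline $S\bar t+(z_j+\delta)\sigma_t\sqrt S$ and has*
$$\mathcal E\le C\big(\eta/W+\eta^{4j}S^{2j-1}\big).$$

*Proof.* Put $k=2j$ and $Z(\mathbf a)=(\ell(\mathbf a)-S\bar t)/(\sigma_t\sqrt S)$. Let $\mathbb E_0$ denote expectation when the $S$ labels are independent with law $p$. Under $\mathbb E_0$, all moments of $Z$ converge to the standard Gaussian moments.

**Part (i).** The bound $\eta/W$ is Theorem 2(i). Suppose that $\mathcal E<\eta^{2k}S^{k-1-\delta}$, which is below $1/4$ for large $S$. We show that
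$$T(\Pi)\ge S\bar t+(z_{j+1}-o(1))\sigma_t\sqrt S,$$
contradicting the hypothesis. All asymptotics are as $S\to\infty$, uniformly in $W$, $\eta$ and $\Pi$.

Take $d=\lceil(k+2)\log S/\log\log S\rceil$. Then $C_0^d=S^{o(1)}$ and $d!=S^{k+2+o(1)}$. Our supposition gives
$$\gamma\sqrt{\mathcal E}\le S^{-\delta/2}(\eta\sqrt S)^{k+1},\qquad \sqrt{\gamma\mathcal E}\le S^{-\delta/2}\sqrt\eta\,(\eta\sqrt S)^k.$$
Since $\eta\le1/S$, Eqs. (1) and (2) imply
$$S^{-i/2}|\mathbb EY_i(\psi)|=o(1)\qquad(i\le k+1),\tag{4}$$
$$S^{-i/2}\|Y_i(\psi)\|_{L^2}=o(S^{-1/2})\qquad(i\le k).\tag{5}$$

Let $f$ be a fixed polynomial of degree $s$. The function $f(Z(\mathbf a))$ is symmetric and is a sum of terms that each depend on at most $s$ positions. Its Hoeffding decomposition [21] therefore reads
$$f(Z(\mathbf a))=\mathbb E_0f(Z)+\sum_{i=1}^sS^{-i/2}\sum_{m_1<\dots<m_i}\Gamma_i(a_{m_1},\dots,a_{m_i}),$$
where each $\Gamma_i$ is symmetric with mean zero in each argument. The terms are orthogonal under $\mathbb E_0$, so
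$$S^{-i}\binom Si\mathbb E_0\Gamma_i^2\le\mathbb E_0f(Z)^2=O(1).$$
Thus $\Gamma_i$ stays bounded in a fixed finite-dimensional space. Expanding it in the powers of $\Psi_i$ gives deterministic coefficients $\beta_{i,\psi}=O(1)$ with
$$\frac1W\sum_wf(Z(\mathbf a^w))=\mathbb E_0f(Z)+\sum_{i\le s}\sum_{\psi\in\Psi_i}\beta_{i,\psi}\,S^{-i/2}Y_i(\psi).\tag{6}$$

Let $q(z)=\mathrm{He}_{j+1}(z)/(z-z_{j+1})$, a polynomial of degree $j$. With $Z_w=Z(\mathbf a^w)$, define
$$Q=\frac1W\sum_wq(Z_w)^2,\qquad U=\frac1W\sum_wZ_w\,q(Z_w)^2,\qquad Z_{\max}=\max_wZ_w.$$
Set $Q_0=\mathbb E_0q(Z)^2$ and $U_0=\mathbb E_0[Zq(Z)^2]$. The polynomial $(z-z_{j+1})q(z)^2=\mathrm{He}_{j+1}(z)q(z)$ has Gaussian mean zero. Hence $Q_0$ tends to a positive constant and $U_0/Q_0\to z_{j+1}$.

By Eqs. (4)–(6), $\mathbb EU=U_0+o(1)$ and $\|Q-Q_0\|_{L^2}=o(S^{-1/2})$. We always have $U\le Z_{\max}Q$ and $|Z_{\max}|=O(\sqrt S)$. Therefore
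$$U_0+o(1)\le Q_0\,\mathbb EZ_{\max}+\mathbb E\big[Z_{\max}(Q-Q_0)\big]=Q_0\,\mathbb EZ_{\max}+o(1).$$
So $\mathbb EZ_{\max}\ge z_{j+1}-o(1)$, as required.

**Part (ii).** By Theorem 1, it suffices to construct a $2j$-design with bounded spread on which $Z\le z_j+\delta$.

Under $\mathbb E_0$, the normalized counts $(M-Sp)/\sqrt S$ converge in all moments to a nondegenerate Gaussian on the hyperplane of vectors with sum zero. Choose linear coordinates $y\in\mathbb R^{G-1}$ in which this Gaussian is standard and $y_1=Z$. Let $\Phi(y)$ list all nonconstant monomials of degree at most $2j$, and let $\mathbf m$ be its Gaussian mean. We claim that
$$\mathbf m\in\operatorname{int}\operatorname{conv}\{\Phi(y):y_1<z_j+\delta\}.\tag{7}$$

Otherwise, a separating hyperplane gives a nonzero polynomial $f$ of degree at most $2j$ that has Gaussian mean zero and is nonnegative on this half-space. Integrate out $y_2,\dots,y_{G-1}$ to obtain $\bar f(y_1)$. It is nonnegative on $(-\infty,z_j+\delta)$. It is not identically zero, since $f$ would then vanish on the half-space.

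Let $\beta$ be the coefficient of $y_1^{2j}$ in $\bar f$. Letting $y_1\to-\infty$ shows that $\beta\ge0$. Gauss quadrature applied to $\bar f-\beta\,\mathrm{He}_j^2$ gives
$$0=\mathbb E\bar f=\beta\,\mathbb E\,\mathrm{He}_j^2+\sum_{\zeta:\ \mathrm{He}_j(\zeta)=0}\omega_\zeta\,\bar f(\zeta),\qquad\omega_\zeta>0.$$
All terms are nonnegative, so $\beta=0$ and $\bar f$ vanishes at all $j$ nodes. These zeros are interior minima, so each has multiplicity at least two. As $\deg\bar f\le2j-1$, we get $\bar f\equiv0$. This contradiction proves Eq. (7).

Consequently, a ball around $\mathbf m$ lies in the convex hull of finitely many points $\Phi(y^{(s)})$ with $y_1^{(s)}<z_j+\delta$. For large $S$, round each $y^{(s)}$ to a feasible count vector. This moves it by $O(S^{-1/2})$, so it stays in the half-space, and the new convex hull contains the ball of half the radius.

The multinomial moment vector $\mathbb E_0\Phi$ tends to $\mathbf m$, so it eventually lies in this hull. Some mixture of the rounded count vectors therefore matches all multinomial moments up to degree $2j$ exactly. Shuffling gives a $2j$-design. Its spread is bounded because the points $y^{(s)}$ do not depend on $S$. □

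The design in (ii) is a table of count vectors whose size does not grow with $S$. Theorem 4 also determines the round time needed for *linear speed-up*, meaning error $O(\eta/W)$.

**Corollary 2.** *Fix $\alpha>0$, $c_0\in(0,1]$ and $\delta>0$. Let $\eta=c_0/S$, $W=\lceil S^\alpha\rceil$ and $j=\lceil\alpha/2\rceil$. As $S\to\infty$, linear speed-up is achievable with round time $S\bar t+(z_j+\delta)\sigma_t\sqrt S$. It is impossible with expected round time at most $S\bar t+(z_j-\delta)\sigma_t\sqrt S$.*

*Proof.* Here $\eta/W=\Theta(S^{-1-\alpha})$ and $2j-2<\alpha\le2j$. Theorem 4(ii) gives error $O(S^{-1-\alpha}+S^{-1-2j})$. Theorem 4(i), applied with $j-1$, gives error $\Omega(S^{1-2j-\delta'})$ for any fixed $\delta'\in(0,\delta]$. Choose $\delta'<\alpha-2j+2$. □

For example, when $W=S^3$, the least overhead above $S\bar t$ is asymptotically one standard deviation, $\sigma_t\sqrt S$. Independent uniform sampling pays an overhead of order $\sigma_t\sqrt{S\log S}$.

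### C. The Time-based Partitioning Strategy

Suppose that every $Sp_a$ is an integer. The strategy of [1] then gives each sequence exactly $Sp_a$ clients of class $a$, in uniformly random order. This is a $1$-design with spread zero and round time $S\bar t$. We denote the resulting strategy by $\Pi_{\rm part}$.

**Theorem 5.** *If every $Sp_a$ is an integer, then $\mathcal E(\Pi_{\rm part},\eta)=\Theta(\eta/W+\eta^2)$, with constants depending only on $p$ and $\mu$.*

The proof is in the Appendix. Partitioning thus keeps linear speed-up only for $W=O(1/\eta)$.

For fixed $S$, it is nevertheless optimal up to constants at its own deadline. Indeed, conditioning a $2$-design on a slowest first client gives $D_2\ge\max_at_a+(S-1)\bar t>S\bar t$, so Theorem 3(ii) applies with $k=1$.

## VI. An Explicit Example

For rare stragglers, all thresholds and optimal strategies have closed forms.

**Proposition 1.** *Suppose that a fraction $\rho\in(0,1/S]$ of the clients take time $t_{\rm s}$ and the others take time $t_{\rm f}<t_{\rm s}$. Then*
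$$D_k=k\,t_{\rm s}+(S-k)\,t_{\rm f}.$$
*An optimal $k$-design places $J$ slow clients at uniformly random positions, where*
$$\Pr[J=i]=\binom Si\rho^i\sum_{l=0}^{k-i}(-1)^l\binom{S-i}{l}\rho^l,\qquad0\le i\le k.$$

*Proof.* In any $k$-design, the first $k$ clients are all slow with probability $\rho^k>0$. This gives the lower bound.

Since $S\rho\le1$, the terms of each alternating sum are nonincreasing in absolute value. The stated weights are therefore nonnegative. For $0\le s\le k$,
$$\sum_i\binom is\Pr[J=i]=\sum_{u\le k}\binom Su\rho^u\sum_i(-1)^{u-i}\binom ui\binom is=\binom Ss\rho^s.$$
The case $s=0$ shows that the weights sum to one. The other cases show that any $s\le k$ given positions are all slow with probability $\rho^s$, which is $k$-wise independence. □

Take $\rho=1/S$ with $S\ge3$ fixed. For $k=1$, every sequence has exactly one slow client, as in [1]. For $k=2$, a sequence has one slow client with probability $1/S$, and otherwise has zero or two with equal probability.

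This change less than doubles the round time. For $W\ge\epsilon^{-3/4}$, it reduces the number of rounds from $\Theta(\epsilon^{-1/2}\log\frac1\epsilon)$ to $\Theta(\epsilon^{-1/4}\log\frac1\epsilon)$. By Corollary 1, no strategy meeting the same deadline improves on this by more than a constant factor.

## VII. Conclusion

We have determined how much accuracy PSFL gives up when it balances its sequences on least squares. Uniformity of each position is the first level of a hierarchy. Each further order of independence improves the error exponent, and its price in round time is the value of a moment problem. For long sequences, these prices are given by Hermite zeros. Our results do not cover dependence across rounds, varying learning rates, or averaged and extrapolated outputs, and the upper bounds are specific to quadratic losses.

## Appendix

Let $\mathbf e=\bar{\mathbf x}^{(r)}-\mathbf x^*$. Within a sequence, write $H_m$ for the Hessian at position $m$ and $\mathbf g_m$ for its stochastic gradient at $\mathbf x^*$, noise included. One round maps $\mathbf e$ to $A\mathbf e+\mathbf h$, where $A$ and $\mathbf h$ are the averages over $w$ of
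$$A_w=(I-\eta H_S)\cdots(I-\eta H_1),\qquad\mathbf h_w=-\eta\sum_{m=1}^S(I-\eta H_S)\cdots(I-\eta H_{m+1})\,\mathbf g_m.$$
The pairs $(A,\mathbf h)$ are i.i.d. across rounds. Each factor is a contraction, so $\|A\|\le1$ and $\|I-A\|\le\gamma$.

### A. Proof of Theorem 1

Write $\|\Lambda_i\|_1$ for the sum of the absolute values of the entries of $\Lambda_i$.

**Lemma 1.** *An exchangeable law with spread at most $K$ satisfies $\binom Si\|\Lambda_i\|_1\le e^{K+2}(G\sqrt S)^i$.*

*Proof.* For $u\in\mathbb C^G$, put $\omega_m=\sum_b\chi_b(a_m)u_b$ and $f(u)=\mathbb E\prod_m(1+\omega_m)$. Suppose that all $|u_b|\le S^{-1/2}$. Then $|\omega_m|\le2S^{-1/2}$ and $|\sum_m\omega_m|\le K$. The inequality $|1+\omega|\le\exp(\operatorname{Re}\omega+|\omega|^2/2)$ gives $|f(u)|\le e^{K+2}$.

By Cauchy's estimate, each coefficient of degree $i$ is at most $e^{K+2}S^{i/2}$ in absolute value. There are at most $G^i$ of them. Since $\Lambda_i$ is symmetric, their absolute values sum to $\binom Si\|\Lambda_i\|_1$. □

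**Contraction.** Fix $\mathbf e$. Set $\mathbf u_0=\mathbf e$, $\mathbf u_m=(I-\eta H_m)\mathbf u_{m-1}$ and $V=\sum_m\mathbf u_{m-1}^\top H_m\mathbf u_{m-1}$. Since $H_m^2\preceq H_m$ and $\eta\le1$,
$$\|\mathbf u_S\|^2\le\|\mathbf e\|^2-\eta V,\qquad\|\mathbf u_m-\mathbf e\|^2\le\eta^2SV.$$
Hence $\sum_m\mathbf e^\top H_m\mathbf e\le2V+2\gamma^2V\le4V$. Every position is uniform, so the left side has mean at least $\mu S\|\mathbf e\|^2$. By convexity of the squared norm,
$$\mathbb E\|A\mathbf e\|^2\le(1-\mu\gamma/4)\|\mathbf e\|^2.\tag{8}$$

**Mean of $\mathbf h$.** Given the labels, the positions are independent. In $\mathbb E\mathbf h_w$ we may therefore replace $H_m$ and $\mathbf g_m$ by their class means $H^{(a_m)}$ and $\mathbf g^{(a_m)}$. These satisfy $\|H^{(a)}\|\le1$ and $\|\mathbf g^{(a)}\|\le p_{\min}^{-1/2}$. With $\bar H=\sum_ap_aH^{(a)}$,
$$H^{(a)}=\bar H+\sum_b\chi_b(a)H^{(b)},\qquad\mathbf g^{(a)}=\sum_b\chi_b(a)\mathbf g^{(b)}.$$
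Expand the products around the contraction $I-\eta\bar H$. Each set of $i$ positions contributes one term, whose mean has norm at most $\eta^ip_{\min}^{-1/2}\|\Lambda_i\|_1$. The terms with $i\le k$ vanish. Lemma 1 gives
$$\|\mathbb E\mathbf h\|\le C\sum_{i=k+1}^S(G\eta\sqrt S)^i\le C'(\eta\sqrt S)^{k+1}.\tag{9}$$
The last step uses $\eta\sqrt S\le S^{-1/2}$ and the fact that $\sum_{i\le S}(G/\sqrt S)^i$ is bounded in $S$.

**Variance of $\mathbf h$.** Let $\mathbf s_m=-\eta\sum_{l\le m}\mathbf g_l$. By Lemma 1,
$$\mathbb E\|\mathbf s_m\|^2\le\eta^2\Big(S+\frac{2}{p_{\min}}\binom S2\|\Lambda_2\|_1\Big)\le C\eta^2S.$$
Let $\mathbf v_0=0$ and $\mathbf v_m=(I-\eta H_m)\mathbf v_{m-1}-\eta\mathbf g_m$, so that $\mathbf v_S=\mathbf h_w$. Then
$$\mathbf v_m-\mathbf s_m=(I-\eta H_m)(\mathbf v_{m-1}-\mathbf s_{m-1})-\eta H_m\mathbf s_{m-1}.$$
Thus $\|\mathbf h_w\|\le\|\mathbf s_S\|+\eta\sum_{m<S}\|\mathbf s_m\|$. Independence of the sequences gives
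$$v^2:=\mathbb E\|\mathbf h-\mathbb E\mathbf h\|^2\le C\eta^2S/W.\tag{10}$$

**Recursion.** For fixed $\mathbf e$, the variance of $A\mathbf e$ is at most $\gamma^2\|\mathbf e\|^2$. Hence $\mathbb E\langle A\mathbf e,\mathbf h\rangle\le\|\mathbf e\|(\|\mathbb E\mathbf h\|+\gamma v)$. Eq. (8) and Young's inequality give
$$\mathbb E\|A\mathbf e+\mathbf h\|^2\le\Big(1-\frac{\mu\gamma}8\Big)\|\mathbf e\|^2+C\Big(\frac{\|\mathbb E\mathbf h\|^2}{\gamma}+v^2\Big).$$
After $R$ rounds, the error is at most $(1-\mu\gamma/8)^R+C'(\|\mathbb E\mathbf h\|^2/\gamma^2+v^2/\gamma)$. Substituting Eqs. (9) and (10) proves the theorem. □

### B. Proof of Theorem 2

**Part (i).** In dimension one, give every client $H_n=1/2$, $g_n=0$ and independent uniform $\pm1$ noise. Start at error one, and put $\beta=(1-\eta/2)^{2SR}\ge e^{-2\gamma R}$. Under any strategy, the mean squared error after $R$ rounds is
$$\beta+(1-\beta)\frac{\eta}{W(1-\eta/4)}\ge\max\Big\{\beta,\frac\eta W\Big\}.$$

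**Part (ii).** For $(\lambda,\theta)\in\mathcal R=[\frac12,\frac34]\times[-\frac14,\frac14]$, consider the noiseless scalar instance in which every client of class $a$ has
$$H=\lambda+\theta\psi(a)\in[\tfrac14,1],\qquad g=\psi(a).\tag{11}$$
It satisfies Assumptions 1 and 2. Since $0\le A\le1-\eta/4$, the recursion $e'=Ae+h$ has a bounded stationary solution $e$.

*Step 1: the stationary error is small.* Write the map of $R$ rounds as $e_0\mapsto A^{[R]}e_0+h^{[R]}$. Averaging over the starting points $e_0=\pm1$ gives
$$\|A^{[R]}\|_{L^2}^2+\|h^{[R]}\|_{L^2}^2\le\mathcal E_R.$$
If $\mathcal E_R\le1/4$, stationarity and independence give $\|e\|_{L^2}\le\frac12\|e\|_{L^2}+\sqrt{\mathcal E_R}$. Taking the infimum over such $R$ yields $\|e\|_{L^2}\le2\sqrt{\mathcal E}$.

*Step 2: the offset $h$ is small.* Stationarity gives $\mathbb Eh=(1-\mathbb EA)\,\mathbb Ee$, and hence
$$\mathbb E(e'-e)^2=2(1-\mathbb EA)\operatorname{Var}(e).$$
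Since $h=(e'-e)+(1-A)e$ and $0\le1-A\le\gamma$, throughout $\mathcal R$ we have
$$|\mathbb Eh|\le2\gamma\sqrt{\mathcal E},\qquad\|h\|_{L^2}\le5\sqrt{\gamma\mathcal E}.\tag{12}$$

*Step 3: $Y_i$ is a coefficient of $h$.* The law of the array does not depend on $(\lambda,\theta)$. For a given array,
$$h(\lambda,\theta)=\sum_{s=1}^S\frac{(-\eta)^s}{W}\sum_w\sum_{m_1<\dots<m_s}\psi(a^w_{m_1})\prod_{l=2}^s\big(\lambda+\theta\psi(a^w_{m_l})\big).$$
The $s$-th term is homogeneous of degree $s-1$ in $(\lambda,\theta)$. On $\mathcal R$, its absolute value is at most $\gamma^s/s!$. Let $h_{\le d}$ be the sum of the terms with $s\le d$. Then $|h-h_{\le d}|\le\gamma^i/d!$ on $\mathcal R$, and the coefficient of $\lambda^0\theta^{i-1}$ in $h_{\le d}$ is $(-\eta)^iY_i(\psi)$.

*Step 4: interpolation.* Take $d+1$ equally spaced nodes spanning an interval of length at least $1/4$ inside $[-1,1]$. The absolute values of the coefficients of all the Lagrange basis polynomials sum to at most
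$$\sum_{s=0}^d\frac{2^d(4d)^d}{s!\,(d-s)!}\le(16e)^d.$$
Apply this in both variables. Every coefficient of $h_{\le d}$ is then a fixed linear combination of its values on a grid in $\mathcal R$, with total absolute weight at most $(16e)^{2d}$.

Apply the triangle inequality to this combination, once for $|\mathbb E(\cdot)|$ and once for $\|\cdot\|_{L^2}$. Using Eq. (12) and Step 3, and dividing by $\eta^i$, we obtain Eqs. (1) and (2) with $C_0=5(16e)^2$. □

### C. Proof of Theorem 5

The upper bound is Theorem 1 with $k=1$ and $K=0$. The term $\eta/W$ of the lower bound is Theorem 2(i). For the other term, we may assume $\mathcal E<1/4$. Note that $S\ge G\ge2$.

Fix a nonzero test function $\psi$, and let $\nu=\sum_ap_a\psi(a)^2$. Use the instance in Eq. (11) with $\lambda=1/2$ and $\theta=\nu/(16e^2G^3)$. Expand $\mathbb Eh$ in powers of $\theta$. Each set of $i$ positions contributes
$$(-\eta)^i\theta^{i-1}\,\mathbb E\prod_{l\le i}\psi(a_l),$$
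multiplied by a power of $1-\eta/2$ that lies in $[1/2,1]$.

The terms with $i=1$ vanish. Since $\sum_m\psi(a_m)=0$ in every sequence, we have $\mathbb E[\psi(a_1)\psi(a_2)]=-\nu/(S-1)$. The terms with $i=2$ therefore share a sign, and their sum has absolute value at least $\theta\nu\eta^2S/4$. By Lemma 1, the remaining terms sum in absolute value to at most
$$\frac{e^2}{\theta}\sum_{i\ge3}(G\theta\eta\sqrt S)^i\le2e^2G^3\theta^2\eta^2S=\frac{\theta\nu\eta^2S}{8}.$$
Hence $|\mathbb Eh|\ge\theta\nu\eta^2S/8$, and Eq. (12) gives $\mathcal E\ge(\theta\nu/16)^2\eta^2$. □
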